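# Optimal Query Complexity for Dynamic Regret of Non-strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Zhang (2021) showed that a constant number of gradient queries per round gives dynamic regret linear in the function variation, provided the losses are strongly convex and smooth. Their constant is proportional to the condition number. Without strong convexity, they obtain the guarantee only by minimizing every loss exactly. We determine how many queries it really takes.

For convex quadratics on the $d$-dimensional ball, the minimax dynamic regret with variation $V$ and $K$ queries per round is $\Theta\big(V(1+\min\{d,KT\}^{1/3}/K)\big)$ for all $d$, $T$ and $K$. Over long horizons, $\Theta(d^{1/3})$ queries per round are therefore necessary and sufficient, with no assumption on conditioning. For arbitrary convex losses in any fixed dimension, the answer is $\Theta(\log\log T)$. This is exponentially smaller than the cost of solving each round afresh, but no constant suffices. The algorithms are deterministic, and the lower bounds hold for randomized algorithms.

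## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a convex body $\mathcal X\subset\mathbb R^d$ and then suffers the loss $f_t(x_t)$. Static regret compares its total loss with that of one fixed decision. When the environment drifts, a more informative measure is the *dynamic regret*

$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T\min_{x\in\mathcal X}f_t(x).$$

Bounds on it must depend on how much the environment moves. The usual regularities are the path-length of the minimizers (Zinkevich, 2003), their squared path-length (Zhang et al., 2017), and the function variation (Besbes et al., 2015),

$$\mathcal V_T=\sum_{t=2}^T\delta_t,\qquad \delta_t=\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|.$$

We study the last one. To absorb the cost of the first round, we set $f_0=0$ and write $\bar{\mathcal V}_T=\delta_1+\mathcal V_T$.

The greedy strategy $x_{t+1}\in\arg\min f_t$ has regret $O(\bar{\mathcal V}_T)$, but it needs full information (Jadbabaie et al., 2015). Zhao and Zhang (2021) proved that Online Multiple Gradient Descent (OMGD) achieves the same bound with $O(\kappa)$ gradients per round, for strongly convex and smooth losses of condition number $\kappa$. They suggested that strong convexity might be relaxed.

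Without it, the available first-order bounds grow polynomially with $T$. Examples are $O(T^{2/3}\bar{\mathcal V}_T^{1/3})$ for Lipschitz losses (Besbes et al., 2015) and $O(\sqrt{T(1+\mathcal V_T)})$ for smooth losses (Wan et al., 2023). Kamijima et al. (2026) give per-round guarantees for an accelerated method under gradual drift. To our knowledge, the only previous route to $O(\bar{\mathcal V}_T)$ is to simulate greedy. This costs $d+1$ queries per round for quadratics, and $O(d\log T)$ for general convex losses by cutting planes.

In this paper, after submitting $x_t$, the learner may make $K\ge1$ adaptive queries at points of $\mathcal X$, as OMGD does. A query returns the value and a subgradient of $f_t$. The losses and the choice of subgradients are fixed in advance. Let $\mathcal R$ be the minimax expected dynamic regret over sequences with $\bar{\mathcal V}_T\le V$. We prove two results.

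- For convex quadratics on the Euclidean ball, and all $d,T,K$,
$$\mathcal R=\Theta\Big(V\Big(1+\frac{\min\{d,KT\}^{1/3}}{K}\Big)\Big).\tag{1}$$
- For arbitrary convex losses on any convex body, and all $K\ge K_0$, where $K_0=O(d\log 2d)$,
$$\mathcal R=\Theta_d\Big(V\Big(1+\frac{\log\log T}{K}\Big)\Big).\tag{2}$$

Hidden constants are absolute, except that $\Theta_d$ may depend on $d$. For $T\ge d$, the number of queries per round needed for regret $O(V)$ is as follows.

| Losses | Simulating greedy | This paper |
|---|---|---|
| Convex quadratic | $d+1$ | $\Theta(d^{1/3})$ |
| Convex, $d$ fixed | $O(\log T)$ | $\Theta(\log\log T)$ |
| Convex on the cube, $\log T\le \mathrm{poly}(d)$ | $O(d\log T)$ | $\Omega(d)$ and $O(d\log^2 2d)$ |

Our proofs draw on several earlier ideas. Reusing curvature information across problems underlies Krylov recycling (Parks et al., 2006) and lazy Hessian methods (Doikov et al., 2023). Adil et al. (2025) obtain a factor $d^{1/3}$ in offline non-convex optimization by balancing Hessian reuse against acceleration. Our quadratic lower bound starts from the Wishart conditioning argument of Braverman et al. (2020). Their lower bound, like that of Dereziński et al. (2026), concerns a single problem. We must show that many problems sharing one matrix remain hard together, and we do so with a log-determinant potential.

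## 2 Algorithm: Survey and Solve

OMGD carries only its decision from one round to the next. Our algorithms also carry an approximate description of the shape of the loss.

Time is divided into epochs of $h$ rounds. Throughout epoch $i$ the learner submits one point $u_{i-1}$, with $u_0$ arbitrary. It uses the queries of the epoch to refresh a small part of the description (*survey*) and then to compute $u_i$ (*solve*). The description is out of date, but the solver shrinks the resulting error enough to compensate.

We write $\Delta_f(x)=f(x)-\min_{\mathcal X}f$ for the gap of $x$, and $\|s\|_H^2=s^\top Hs$.

### 2.1 Quadratic Functions

Here the description is an estimate of the Hessian.

**Algorithm 1.** Set $n=\max\{3,\lceil\min\{d,KT\}^{1/3}\rceil\}$, $h=\lceil(4n+1)/K\rceil$ and $\widetilde M=0$. In epoch $i$, make the following $4n+1$ queries in order, $K$ per round.

1. *Survey.* For each of the next $n$ indices $j$ in cyclic order, query the basis vector $e_j$ and then $0$. Overwrite column $j$ of $\widetilde M$ with the first gradient minus the second. Let $M$ be the positive semidefinite part of $(\widetilde M+\widetilde M^\top)/2$.

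2. *Solve.* Set $p_0=z_0=u_{i-1}$ and $\lambda_1=0$. Let $g_k$ and $g_k'$ denote the gradients returned at $y_k$ and $z_k$. For $k=1,\dots,n$, put $\theta_k=2/(k+1)$ and $H_k=2M+\lambda_kI$, and compute
$$
\begin{aligned}
y_k&=(1-\theta_k)p_{k-1}+\theta_kz_{k-1},\\
z_k&\in\arg\min_{z\in\mathcal X}\ k\langle g_k,z\rangle+\tfrac12\|z-z_{k-1}\|_{H_k}^2,\qquad s_k=z_k-z_{k-1},\\
p_k&=(1-\theta_k)p_{k-1}+\theta_kz_k,\\
\lambda_{k+1}&=\lambda_k+\max\big\{0,\ \langle g_k'-g_{k-1}',s_k\rangle-\tfrac12\|s_k\|_{H_k}^2\big\}.
\end{aligned}
$$

3. Set $u_i=p_n$.

The solver is a preconditioned accelerated method in the form of Auslender and Teboulle (2006). The rule for $\lambda_k$ is in the spirit of Rodomanov et al. (2024).

### 2.2 General Convex Functions

Here the description is a list of approximate sublevel sets. Let $S_\varepsilon(f)=\{x\in\mathcal X:\Delta_f(x)\le\varepsilon\}$. Let $w_C(a)=\max_{x,x'\in C}\langle a,x-x'\rangle$ be the width function of a set $C$, and put $R=8d(d+1)$. A convex body $P\subseteq\mathcal X$ is an *$\varepsilon$-frame* of $f$ if

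$$S_\varepsilon(f)\subseteq P\quad\text{and}\quad w_P\le R\,w_{S_\varepsilon(f)}\ \text{ in every direction}.$$

Appendix A gives a procedure $\mathrm{Refine}(P,\varepsilon)$ that uses at most $K_0=O(d\log 2d)$ queries. It either fails, or returns a point and a frame that are certified at the finer level $\varepsilon/(2d)$.

**Algorithm 2.** Given a bound $F\ge\sup_{t,x}|f_t(x)|$, set $m=2+\lceil\ln T/\ln 2d\rceil$ and $\varepsilon_j=2F(2d)^{-j}$. Initialize $P_0=\dots=P_m=\mathcal X$. In epoch $i$, do the following.

1. *Survey.* With $j=(i-1)\bmod m$, call $\mathrm{Refine}(P_j,\varepsilon_j)$. On success, store the returned frame as $P_{j+1}$.
2. *Search.* By bisection, find $j\in\{0,\dots,m\}$ such that $\mathrm{Refine}(P_j,\varepsilon_j)$ succeeded and either $j=m$ or $\mathrm{Refine}(P_{j+1},\varepsilon_{j+1})$ failed. The call at level $0$ always succeeds.
3. *Solve.* Starting from the frame returned by the call at level $j$, feed each returned frame back into Refine at its new level. Stop after $\lceil\log_2m\rceil$ calls or at the first failure. Let $u_i$ be the point that came with the last frame in this chain.

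An epoch has $O(\log m)$ calls. Each call is made within a single round, with $\lfloor K/K_0\rfloor$ calls per round. Hence we can take $h=O(1+K_0\log m/K)$.

## 3 Dynamic Regret Analysis

Sections 3.1 and 3.2 prove (1), and Sections 3.3 and 3.4 prove (2). The two function classes are as follows.

**Assumption 1.** $\mathcal X$ is the Euclidean unit ball, and $f_t(x)=\frac12x^\top A_tx+b_t^\top x+c_t$ with $A_t\succeq0$.

**Assumption 2.** $\mathcal X$ is a convex body, and each $f_t$ is convex, continuous and subdifferentiable on $\mathcal X$.

Both upper bounds begin with the same reduction. Let $\nu_i$ be the sum of $\delta_t$ over epoch $i$, with $\nu_i=0$ for $i\le0$. For each complete epoch let $E_i=\Delta_{f_{ih}}(u_i)$, and let $E_0=0$. Since $|\Delta_f-\Delta_{f'}|\le2\sup|f-f'|$, each round of epoch $i$ contributes at most $E_{i-1}+2\nu_i$. Therefore

$$\text{D-Regret}_T\le h\Big(2\bar{\mathcal V}_T+\sum_iE_i\Big).\tag{3}$$

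### 3.1 Upper Bound for Quadratic Functions

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\text{D-Regret}_T=O\Big(\Big(1+\frac{\min\{d,KT\}^{1/3}}K\Big)\bar{\mathcal V}_T\Big).$$

**Remark 1.** Algorithm 1 uses no function values. It needs no knowledge of the variation, the smoothness or the curvature.

The key lemma replaces the function-value decay lemma used by Zhao and Zhang (2021). It has an additive error in place of a condition number.

**Lemma 1.** *Let $f$ be a convex quadratic on the unit ball with Hessian $A$. Suppose $M\succeq0$, $\|M-A\|\le\omega$, and every gradient given to the solver is within $\eta$ of $\nabla f$. Then for $n\ge3$,*
$$\Delta_f(p_n)\le\frac{4\Delta_f(p_0)+44\omega}{n^2}+10\eta.$$

**Proof of Lemma 1.** Let $x^*$ minimize $f$ over the ball, and put $\Gamma_k=k(k+1)/2$. Expand $f$ exactly around $y_k$, using $p_k-y_k=\theta_ks_k$. Bounding the linear part by convexity at $p_{k-1}$ and $x^*$ gives

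$$\Delta_f(p_k)\le(1-\theta_k)\Delta_f(p_{k-1})+\theta_k\langle\nabla f(y_k),z_k-x^*\rangle+\tfrac12\theta_k^2\|s_k\|_A^2.$$

Multiplying by $\Gamma_k$, we obtain

$$\Gamma_k\Delta_f(p_k)\le\Gamma_{k-1}\Delta_f(p_{k-1})+k\langle g_k,z_k-x^*\rangle+2k\eta+\|s_k\|_A^2.$$

The optimality of $z_k$ gives

$$k\langle g_k,z_k-x^*\rangle\le\tfrac12\big(\|x^*-z_{k-1}\|_{H_k}^2-\|x^*-z_k\|_{H_k}^2-\|s_k\|_{H_k}^2\big).$$

Put $r_k=s_k^\top(A-M)s_k-\frac12\lambda_k\|s_k\|^2$. The $\lambda_k$ are nondecreasing and the ball has diameter $2$, so summing yields

$$\Gamma_n\Delta_f(p_n)\le\|x^*-p_0\|_M^2+2\lambda_n+\sum_{k=1}^nr_k+2\eta\Gamma_n.\tag{4}$$

The increment of $\lambda_k$ is the positive part of a number within $4\eta$ of $r_k$. Hence $\sum_kr_k\le\lambda_{n+1}+4n\eta$. Also $r_k\le4\omega$ always, and $r_k\le0$ once $\lambda_k\ge2\omega$. It follows that $\lambda_{n+1}\le6\omega+4n\eta$.

The optimality of $x^*$ gives $\|x^*-p_0\|_A^2\le2\Delta_f(p_0)$, so $\|x^*-p_0\|_M^2\le2\Delta_f(p_0)+4\omega$. The right side of (4) is thus at most $2\Delta_f(p_0)+22\omega+16n\eta+2\eta\Gamma_n$. Dividing by $\Gamma_n$ proves the lemma. ∎

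**Proof of Theorem 1.** Evaluating $f_t-f_{t-1}$ at $x$, $-x$ and $0$ shows that $\|b_t-b_{t-1}\|\le\delta_t$ and $\|A_t-A_{t-1}\|\le4\delta_t$. So all gradients of epoch $i$ are within $5\nu_i$ of $\nabla f_{ih}$.

Let $\ell=\lceil d/n\rceil$ and $W_i=\nu_{i-\ell+1}+\dots+\nu_i$. After the survey of epoch $i$, column $j$ of $\widetilde M$ equals $A_{t_j}e_j+b_{t_j}-b_{t_j'}$. Here $t_j$ and $t_j'\in\{t_j,t_j+1\}$ are rounds in the last $\ell$ epochs. A column not yet read has $t_j=t_j'=0$, which can happen only when $i<\ell$. Therefore

$$A_{ih}-\widetilde M=\sum_t(A_t-A_{t-1})D_t+\sum_t(b_t-b_{t-1})a_t^\top,$$

where $t$ runs over the last $\ell$ epochs and $D_t$ is the coordinate projection onto $\{j:t_j<t\}$. The vector $a_t$ is zero or a basis vector, because at most one pair of queries straddles rounds $t-1$ and $t$.

Thus $\|\widetilde M-A_{ih}\|\le5W_i$, with no loss in the dimension. Symmetrizing preserves this bound. Taking the positive semidefinite part at most doubles it, since $A_{ih}\succeq 0$. Lemma 1, applied to $f_{ih}$, now gives

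$$E_i\le\tfrac49(E_{i-1}+2\nu_i)+440\,W_i/n^2+50\nu_i.$$

There are at most $KT/n$ complete epochs, so

$$\sum_iW_i\le\min\{\ell,KT/n\}\,\bar{\mathcal V}_T\le(1+n^2)\bar{\mathcal V}_T.$$

Summing the recursion gives $\sum_iE_i=O(\bar{\mathcal V}_T)$, and (3) completes the proof. ∎

### 3.2 Lower Bound for Quadratic Functions

**Theorem 2.** *For all $d,T,K\ge1$, all $V>0$ and every randomized algorithm, some sequence satisfying Assumption 1 has $\bar{\mathcal V}_T\le V$ and*
$$\mathbb E[\text{D-Regret}_T]=\Omega\Big(\Big(1+\frac{\min\{d,KT\}^{1/3}}K\Big)V\Big).$$

The hard sequence keeps one random Hessian and changes a small linear term many times.

**Instance 1.** For an integer $n$, put $p=n^2$, $N=n^3$ and $\gamma=n^{-2}$. Let $G=[G_1,G_2]$ have independent $\mathcal N(0,1/N)$ entries, where $G_1$ is $N\times p$ and $G_2$ is $N\times N$. On $\mathbb R^{p+N}$ define

$$B=[G_1/\sqrt n,\ G_2],\qquad A=B^\top B,\qquad f^{(j)}(x)=\tfrac12x^\top Ax-\gamma\langle e_j,x\rangle\quad(j=1,\dots,p).$$

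Write $\bar x$ for the first $p$ coordinates of $x$. To do well on $f^{(j)}$, the learner needs a vector with a large $j$th coordinate and with $x^\top Ax=O(\gamma)$. The next lemma will imply that finding such vectors for most $j$ takes $\Omega(n^3)$ queries in total.

**Lemma 2.** *Let $\epsilon=2^{-12}$ and $n\ge1/\epsilon$. Suppose a randomized algorithm adaptively chooses $q\le\epsilon^2n^3$ vectors and observes their products with $A$. Then there is a random $p\times p$ matrix $\Psi\succ0$ such that every chosen vector satisfies $\bar x^\top\Psi^{-1}\bar x\le x^\top Ax$, and*
$$\mathbb E\ln\det(I+\Psi/n^2)\le7\epsilon p.$$

**Proof of Lemma 2.** Fix the algorithm's random seed.

*Conditioning.* Let $U_0=\mathrm{span}(e_1,\dots,e_p)$. Obtain $U_{k+1}$ by adjoining to $U_k$ a unit vector $v\perp U_k$ such that $U_{k+1}$ contains the $(k+1)$st chosen vector. If that vector already lies in $U_k$, pick $v$ by a fixed rule. Put $L_k=BU_k$, and let $\Pi_U$ denote orthogonal projection onto $U$.

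Let $\mathcal F_k$ record the subspaces so far, together with $B\Pi_{U_k}$ and $\Pi_{L_k}B$. These determine $Ax$ for every $x\in U_k$, and hence determine the next $v$.

Given $\mathcal F_k$, the block of $B$ from $U_k^\perp$ to $L_k^\perp$ has independent $\mathcal N(0,1/N)$ entries in orthonormal bases. For $k=0$ this holds because $G_2$ is independent of $G_1$. The next step reveals one column and then one row of the block:

$$\Pi_{L_k^\perp}Bv=\rho w\quad(\|w\|=1),\qquad g=\Pi_{U_{k+1}^\perp}B^\top w.$$

By rotation invariance, $N\rho^2$ is chi-squared with $N-p-k$ degrees of freedom. The vector $g$ is independent of $(\rho,w)$ and has $N-k-1$ independent $\mathcal N(0,1/N)$ coordinates. The remaining block is Gaussian and independent of both, which continues the induction.

*Two matrices.* Almost surely $B$ is injective on $U_k$. Define $C_k:\mathbb R^N\to\mathbb R^p$ by $C_kBx=\bar x$ for $x\in U_k$ and $C_k=0$ on $L_k^\perp$. Put

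$$\Psi_k=C_kC_k^\top,\qquad Z_k=C_kB\Pi_{U_k^\perp}.$$

The map $C_k$ is onto, and $C_k^\top\Psi_k^{-1}C_k$ is an orthogonal projection. So $\bar x^\top\Psi_k^{-1}\bar x\le\|Bx\|^2$ on $U_k$. We take $\Psi=\Psi_q$, which proves the first claim.

Let $z=Z_kv$. The map $C_{k+1}$ agrees with $C_k$ on $L_k$, and $C_{k+1}Bv=\bar v=0$. Hence $C_{k+1}=C_k-zw^\top/\rho$, and

$$\Psi_{k+1}=\Psi_k+zz^\top/\rho^2,\qquad Z_{k+1}=Z_k\Pi_{U_{k+1}^\perp}-zg^\top/\rho.$$

Write $N_k=N-p-k-2\ge N/2$, so that $\mathbb E[\rho^{-2}\mid\mathcal F_k]=N/N_k$. We have $Z_k\Pi_{U_{k+1}^\perp}Z_k^\top=Z_kZ_k^\top-zz^\top$, and $g$ is centered. Therefore

$$\mathbb E[Z_{k+1}Z_{k+1}^\top\mid\mathcal F_k]=Z_kZ_k^\top+\Big(\frac{N-k-1}{N_k}-1\Big)zz^\top=Z_kZ_k^\top+\frac{p+1}{N_k}zz^\top.$$

*The potential.* Let $Y_k=n^2I+\Psi_k+\epsilon nZ_kZ_k^\top$. Since $(p+1)/N_k\le4/n$,

$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\preceq Y_k+(2+4\epsilon)zz^\top\preceq Y_k+3zz^\top.$$

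Moreover $Y_k\succeq\epsilon n\,zz^\top$, so $z^\top Y_k^{-1}z\le1/(\epsilon n)$. Concavity of $\ln\det$ gives

$$\mathbb E[\ln\det Y_{k+1}\mid\mathcal F_k]\le\ln\det Y_k+\frac{3}{\epsilon n}.$$

Initially $\Psi_0=n(G_1^\top G_1)^{-1}$ and $Z_0Z_0^\top=C_0G_2G_2^\top C_0^\top$. By the inverse Wishart mean and $\mathbb E\,G_2G_2^\top=I$, both have expectation $\frac{nN}{N-p-1}I\preceq2nI$. Thus $\mathbb EY_0\preceq(1+4\epsilon)n^2I$, and

$$\mathbb E\ln\det(I+\Psi_q/n^2)\le\mathbb E\ln\det(Y_q/n^2)\le4\epsilon p+\frac{3q}{\epsilon n}\le7\epsilon p.\qquad∎$$

**Proof of Theorem 2.** By scaling and averaging, it suffices to give a random sequence with $\bar{\mathcal V}_T\le10$ and expected regret $\Omega(1+\min\{d,KT\}^{1/3}/K)$. The fixed loss $\pm\langle e_1,x\rangle$, with a random sign, gives expected regret at least $1$.

Set $n=\lfloor(\min\{d,KT\}/2)^{1/3}\rfloor$ and $h=\lfloor\epsilon^2n/(K+1)\rfloor$. If $h=0$, the bound just given suffices. Otherwise $n\ge1/\epsilon$, and it is enough to force expected regret $h/8$.

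*The sequence.* Place Instance 1 in the first $p+N\le d$ coordinates. Use each of $f^{(1)},\dots,f^{(p)}$ for $h$ rounds, which takes $ph\le T$ rounds, and then keep $f^{(p)}$. If $\|G\|>4$, use zero losses instead. This has probability at most $\exp(-N)<0.01$, by the bound

$$\Pr\big[\sqrt N\|G\|>\sqrt N+\sqrt{N+p}+s\big]\le\exp(-s^2/2)$$

of Davidson and Szarek (2001). In all cases $\bar{\mathcal V}_T\le8+2p\gamma=10$. We analyze the unmodified sequence and account for the exceptional event at the end.

*The optimum.* Let $\Pi$ be the projection onto $\ker B$. Then $\min f^{(j)}\le-\gamma\|\Pi e_j\|\le-\gamma\Pi_{jj}$.

The kernel of $G$ is a uniformly random $p$-dimensional subspace. So $\ker B$ has the law of $\{(\sqrt nX_1a,\ X_2a):a\in\mathbb R^p\}$, where $X_1$ ($p\times p$) and $X_2$ ($N\times p$) are independent standard Gaussian matrices. The choice $a=X_1^\top e_j$ gives a kernel vector $x$ with

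$$\mathbb E\langle e_j,x\rangle=\sqrt n\,p,\qquad\mathbb E\|x\|^2=np(2p+1)+Np\le4np^2.$$

For every $\alpha$ we have $\Pi_{jj}\ge2\alpha\langle e_j,x\rangle-\alpha^2\|x\|^2$. Taking $\alpha=1/(4\sqrt n\,p)$ gives $\mathbb E\,\Pi_{jj}\ge1/4$.

*The learner.* In the first $ph$ rounds, the learner submits or queries at most $ph(K+1)\le\epsilon^2n^3$ points. Each answer is determined by a product with $A$. Apply Lemma 2 to all these points, and put

$$S=\gamma\Psi,\qquad a_j=\big(3\,[S(I+S)^{-1}]_{jj}\big)^{1/2}.$$

Suppose a submitted point has $f^{(j)}(x)<0$. Then $x^\top Ax\le2\gamma$, so $\bar x^\top(I+S^{-1})\bar x\le3$. By Cauchy–Schwarz, $\langle e_j,x\rangle\le a_j$. Thus every submitted point satisfies $f^{(j)}(x)\ge-\gamma a_j$.

Since $\operatorname{tr}[S(I+S)^{-1}]\le\ln\det(I+S)$, Jensen's inequality gives

$$\mathbb E\,\frac1p\sum_ja_j\le\sqrt{21\epsilon}<0.08.$$

When $\|G\|\le4$, the regret is at least $h\gamma\sum_j(\Pi_{jj}-a_j)$. As $\gamma p=1$ and $\Pi_{jj}\le1$, the expected regret is at least $h(0.25-0.01-0.08)\ge h/8$. ∎

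### 3.3 Upper Bound for General Convex Functions

**Theorem 3.** *Under Assumption 2, if $K\ge K_0$, Algorithm 2 satisfies*
$$\text{D-Regret}_T\le O\Big(1+\frac{d\log(2d)\log m}{K}\Big)\bar{\mathcal V}_T+F,\qquad m=2+\Big\lceil\frac{\ln T}{\ln2d}\Big\rceil.$$

**Remark 2.** No smoothness, curvature or Lipschitz constant enters. When $\bar{\mathcal V}_T\le V$ we may take $F=V$, which gives the upper bound in (2).

The proof rests on the following lemma, proved in Appendix A.

**Lemma 3.** *Run $\mathrm{Refine}(P,\varepsilon)$ on a loss $f$, where $P\subseteq\mathcal X$ is any convex body, and put $\varepsilon'=\varepsilon/(2d)$. The call makes at most $K_0=O(d\log 2d)$ queries.*

*(a) If it succeeds, it returns an $\varepsilon'$-frame of $f$ and a point $y$ with $\Delta_f(y)\le\varepsilon'$.*

*(b) It succeeds whenever $P$ is an $\varepsilon$-frame of some loss $\tilde f$ with $\sup|f-\tilde f|\le\varepsilon/8$.*

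Part (a) assumes nothing about how well $P$ fits $f$. This is why bisection works even though success need not be monotone in the level.

**Proof of Theorem 3.** Fix an epoch $i$. Call epochs $i-2m+1,\dots,i$ the *window*, and let $W_i$ be the sum of $\delta_t$ over it. We claim that every call in the search step with $\varepsilon_j\ge8W_i$ succeeds.

Initially each $P_j=\mathcal X$ is an $\varepsilon_j$-frame of $f_0=0$. By Lemma 3(a), $P_j$ always remains an $\varepsilon_j$-frame of $f_0$ or of a loss seen so far. If $i<2m$, all these functions are within $W_i$ of each other, and the claim follows from Lemma 3(b).

If $i\ge2m$, the window contains a full survey sweep $j=0,\dots,m-1$. The body $P_0=\mathcal X$ is an $\varepsilon_0$-frame of every loss. Suppose that, when the sweep reaches level $j$, the body $P_j$ is a frame of a loss in the window and $\varepsilon_j\ge8W_i$. Then the call succeeds, and $P_{j+1}$ becomes a frame of a loss in the window. Later overwrites preserve this property. The claim follows by induction and Lemma 3(b).

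The level $j$ found by the search therefore satisfies $\varepsilon_{j+1}\le8W_i+F/T$. There are now two cases.

- If all calls in the solve step succeed, $u_i$ has gap at most $\varepsilon_{j+1}/m$ for some loss of epoch $i$.
- If a call at level $\varepsilon$ fails, then $\varepsilon<8\nu_i$, because its input was an $\varepsilon$-frame of a loss in the same epoch. The point that came with that frame has gap at most $\varepsilon$ for that loss.

Passing to $f_{ih}$ costs at most $2\nu_i$. In both cases

$$E_i\le10\nu_i+8W_i/m+F/T.$$

Since $\sum_iW_i\le2m\bar{\mathcal V}_T$ and there are at most $T/h$ complete epochs, (3) bounds the regret by $28h\bar{\mathcal V}_T+F$. ∎

### 3.4 Lower Bound for General Convex Functions

**Theorem 4.** *Let $T\ge16$, $K\ge1$ and $V>0$. On every convex body and for every randomized algorithm, some sequence satisfying Assumption 2 has $\bar{\mathcal V}_T\le V$ and*
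$$\mathbb E[\text{D-Regret}_T]=\Omega\Big(\Big(1+\frac{\log\log T}K\Big)V\Big).$$
*On the cube $[-1,1]^d$, the numerator can be replaced by $\min\{d,KT\}+\log\log T$.*

The idea is that the learner can see that the loss has changed, but must search for the scale of the change.

**Instance 2.** On $[0,1]$, let $\eta=1/\ln T$ and $\varphi(x)=x^{1+\eta}$. Put $r_k=(\eta/20)^k$ for $k=1,\dots,m$, where $m$ is the largest integer with $r_m\ge T^{-1/2}$. For large $T$ we have $\log m=\Theta(\log\log T)$. Let $\ell_k$ be the tangent to $\varphi$ at $r_k$, and define the convex function

$$\varphi_k(x)=\begin{cases}\max\{-x,\ell_k(x)\},&x\le r_k,\\ \varphi(x),&x\ge r_k.\end{cases}$$

**Proof of Theorem 4.** Composing with an affine map from $\mathcal X$ onto $[0,1]$ reduces the first claim to one dimension. As before, a random linear loss gives $\Omega(V)$. So we may assume that $T$ is large and that $h=\lfloor\log_2(m/2)/(K+1)\rfloor\ge1$. It suffices to force regret $\Omega(h)$ with bounded variation.

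*Properties of the instance.* First, $0\le\varphi-\varphi_k\le-\ell_k(0)\le\eta r_k$. Next, since $r_k^\eta\ge\exp(-1/2)$, the minimizer of $\varphi_k$ is

$$\frac{\eta r_k^{1+\eta}}{1+(1+\eta)r_k^\eta}\in[\eta r_k/5,\ r_k).$$

The intervals $J_k=[\eta r_k/10,\,r_k]$ are disjoint. The function $\varphi_k$ equals $-x$ to the left of $J_k$ and $\varphi$ to its right, and the oracle returns the corresponding derivatives. Every point outside $J_k$ has gap at least $\eta r_k/10$.

*The sequence.* Divide time into $N=\lfloor T/h\rfloor$ slots of $h$ rounds. In each slot, independently use $\varphi_k$ with probability $1/(Nm\eta r_k)$, and otherwise use $\varphi$. These probabilities sum to at most $\sqrt T\ln T/N\le1$. Leftover rounds use $\varphi$.

Charge $\eta r_k$ to a slot that uses $\varphi_k$. The expected total charge is $1$. Once the accumulated charge exceeds $2$, use $\varphi$ from then on. This ensures $\bar{\mathcal V}_T\le1+2\cdot3=7$. By Markov's inequality, each slot starts before the cutoff with probability at least $1/2$.

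*The regret.* Consider such a slot, and fix the past and the learner's seed. The learner submits or queries at most $h(K+1)\le\log_2(m/2)$ points in the slot. Under $\varphi_k$, until one of these points lies in $J_k$, every answer is that of $-x$ or that of $\varphi$.

The points therefore follow a binary decision tree that does not depend on $k$ and has fewer than $m/2$ nodes. Each node lies in at most one $J_k$. For at least $m/2$ values of $k$, the learner thus misses $J_k$ throughout the slot and pays at least $h\eta r_k/10$.

The expected regret of the slot is at least $\frac m2\cdot\frac{h}{10Nm}$. The total is at least $h/40$, which proves the first claim.

*The cube.* Here we use a classical construction (Nemirovski and Yudin, 1983; Braun et al., 2017). Fix the loss $f(x)=\max_j\sigma_jx_j$, with independent uniform signs $\sigma_j$ and coordinates $x_j$. Its minimum is $-1$, and $\bar{\mathcal V}_T=1$.

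At each submitted or queried point, scan the coordinates in decreasing order of $|x_j|$ until one has $\sigma_jx_j\ge0$. That coordinate supplies the value and a subgradient. Each previously unseen sign stops the scan with probability at least $1/2$, so a scan reveals at most two new signs in expectation. A point with $f(x)<0$ reveals all $d$ signs.

By Markov's inequality, with probability at least $1/2$ no such point occurs in the first $\min\{T,\lfloor d/(4K+4)\rfloor\}$ rounds. Each of these rounds then costs at least $1$. Taking the largest of the lower bounds completes the proof. ∎

## 4 Discussion

### 4.1 The Role of the First Loss

The lower bounds are not caused by the term $\delta_1$ in $\bar{\mathcal V}_T$. Concatenate $r$ independent copies of any of our hard sequences. The regret bound is multiplied by $r$, the variation is $O(r)$, and $\delta_1$ stays bounded. The theorems therefore constrain the coefficient of $\mathcal V_T$ itself.

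In particular, no fixed $K$ gives regret $O(1+\mathcal V_T)$ for bounded Lipschitz convex losses, even on an interval.

### 4.2 Consequences for Strongly Convex Functions

OMGD uses $O(\kappa)$ queries per round, and an accelerated inner loop reduces this to $O(\sqrt\kappa)$. For quadratics, Theorem 1 improves on both once $\kappa\gg d^{2/3}$.

Conversely, add the known term $\gamma\|x\|^2/16$ to every loss in the proof of Theorem 2. The losses become strongly convex with condition number $O(n^2)$, and the regret bound drops by at most $h/16$. So an $O(\bar{\mathcal V}_T)$ guarantee with an absolute constant requires $\Omega(\min\{\sqrt\kappa,d^{1/3}\})$ queries per round in the original setting of Zhao and Zhang (2021).

### 4.3 Remaining Gaps

For general convex losses, our bounds match up to constants in fixed dimension. On the cube they match up to a factor $O(\log^2 2d)$ when $d\le T\le\exp(\mathrm{poly}(d))$. We have not determined the exact joint dependence on $d$ and $T$, or the minimax regret for $K<K_0$.

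Algorithm 1 needs only eigendecompositions and trust-region subproblems. Algorithm 2 uses exact centroids and comparisons of convex bodies, and we claim only query efficiency for it.

## 5 Conclusion

We have determined the query cost of matching the function variation bound of the greedy strategy without strong convexity. It is $\Theta(d^{1/3})$ per round for convex quadratics, and $\Theta(\log\log T)$ per round for all convex losses in fixed dimension. In both cases, a slowly refreshed description of the loss does the work that strong convexity does for OMGD. The results also separate the two classes polynomially in the dimension, since general convex losses can require $\Omega(d)$ queries per round.

## Appendix A. Proof of Lemma 3

We use three classical facts about convex bodies in $\mathbb R^d$.

- A halfspace containing the centroid contains at least a $1/e$ fraction of the volume (Grünbaum, 1960).
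- $\operatorname{vol}(C-C)\le4^d\operatorname{vol}C$ (Rogers and Shephard, 1957).
- Among parallel hyperplane sections of a symmetric body, the central one is largest (Brunn's theorem).

Convexity of $f$ and the second fact give, respectively,

$$w_{S_a(f)}\le\tfrac ab\,w_{S_b(f)}\quad(a\ge b>0),\qquad\qquad w_P\le r\,w_C\ \Rightarrow\ \operatorname{vol}P\le(4r)^d\operatorname{vol}C.\tag{5}$$

Let $\mathrm{CG}(P,r)$ be the center-of-gravity method (see Nemirovski and Yudin, 1983), started on $P$ and run for $1+\lceil ed\ln(16r)\rceil$ queries. It returns the best queried point, stopping early at a zero subgradient.

If $S_a(f)\subseteq P$ and $w_P\le r\,w_{S_a(f)}$, its output has gap at most $a/4$. Indeed, by (5) and Grünbaum's inequality, some point of $x^*+\frac14(S_a(f)-x^*)$ is cut off, where $x^*$ minimizes $f$. The query that cuts it off has a smaller function value.

**The procedure $\mathrm{Refine}(P,\varepsilon)$.** Step 2 is a form of shallow-cut rounding (Grötschel et al., 1988) that grows an inner body while shrinking an outer one.

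1. Let $y=\mathrm{CG}(P,3dR)$. Write $C=\{x\in\mathcal X:f(x)\le f(y)+\varepsilon'\}$.

2. Set $Q=\mathcal X\cap(y+R(P-P))$ and $D=\beta(P-P)$, where $\beta=1/(2dR^2)$. Let $\widehat Q$ always denote the current $Q$ shrunk about its centroid by the factor $1/(d+1)$. While some $x\in\widehat Q$ has $x-y\notin2dD$, query $x$ and update:
   - if $x\in C$, replace $D$ by $\operatorname{conv}(D\cup\{\pm(x-y)\})$;
   - otherwise, replace $Q$ by $\{z\in Q:\langle g,z-x\rangle\le0\}$, where $g$ is the returned subgradient.

   Fail if the loop needs more than $d\log_2(2dR^2)+e^2d\ln(24dR^2)$ queries.

3. Fail unless $w_P/(3dR)\le w_Q\le(R/2)\,w_P$ in every direction.

4. Let $y'=\mathrm{CG}(Q,R/2)$. Fail if $f(y')<f(y)-\varepsilon'/4$. Otherwise return $y$ and $Q$.

The number of queries is $O(d\log2d)$. No cut removes a point of $C$, and the support function of $D$ is at most $\max\{\beta w_P,w_C\}$. When the loop ends we have $\widehat Q\subseteq y+2dD$. Since $R/2=4d(d+1)$, this gives

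$$w_Q\le(R/2)\max\{\beta w_P,\ w_C\}.\tag{6}$$

**Proof of (a).** Since $(R/2)\beta<1/(3dR)$, the lower test in Step 3 and (6) imply $w_Q\le(R/2)w_C$. The upper test and $y\in Q$ imply

$$C\cap\big(y+R(P-P)\big)\subseteq Q\subseteq y+(R/2)(P-P).$$

As $C$ is convex and contains $y$, it cannot leave $y+R(P-P)$. Hence $C\subseteq Q$.

Put $\Delta=\Delta_f(y)$, so that $C=S_{\Delta+\varepsilon'}(f)$. The guarantee of CG applies in Step 4 and gives $\Delta_f(y')\le(\Delta+\varepsilon')/4$. Passing that step therefore forces $\Delta\le\varepsilon'/4+(\Delta+\varepsilon')/4$, that is, $\Delta\le2\varepsilon'/3$.

By (5), $w_C\le2w_{S_{\varepsilon'}(f)}$. Thus $Q$ contains $S_{\varepsilon'}(f)$ and has $w_Q\le R\,w_{S_{\varepsilon'}(f)}$, so it is an $\varepsilon'$-frame of $f$.

**Proof of (b).** The hypothesis gives $S_{3\varepsilon/4}(f)\subseteq S_\varepsilon(\tilde f)\subseteq S_{5\varepsilon/4}(f)$. So $P$ contains $S_{3\varepsilon/4}(f)$, and $w_P\le3dR\,w_{S_{\varepsilon'}(f)}$ by (5). Step 1 therefore gives $\Delta_f(y)\le\varepsilon'/4$, and Step 4 cannot fail.

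It also follows that $S_{\varepsilon'}(f)\subseteq C\subseteq P$. Consequently $C\subseteq Q$ and $D\subseteq P-P$ throughout the loop, and $w_P/(3dR)\le w_C\le w_P$. With (6), these facts show that Step 3 passes. It remains to count the iterations of the loop.

*Each update of $D$ at least doubles its volume.* Choose a unit vector $a$ with $\langle a,x-y\rangle>2ds$, where $s=\max_{z\in D}\langle a,z\rangle$. Let $\mu$ be the $(d-1)$-dimensional volume of $D\cap a^\perp$. Brunn's theorem gives $\operatorname{vol}D\le2s\mu$. The double cone over this section with apexes $\pm(x-y)$ has volume greater than $4s\mu$. Since $D\subseteq P-P$, there are at most $d\log_2(1/\beta)$ such updates.

*Each update of $Q$ removes at least an $e^{-2}$ fraction of its volume.* The queried point is the centroid of $\frac d{d+1}Q+\frac1{d+1}z$ for some $z\in Q$. This is a subset of $Q$ of volume at least $\operatorname{vol}(Q)/e$, and Grünbaum's inequality applies to it. Initially $w_Q\le2Rw_P\le6dR^2w_C$, so $\operatorname{vol}Q\le(24dR^2)^d\operatorname{vol}C$ by (5). Since $C\subseteq Q$, there are at most $e^2d\ln(24dR^2)$ such updates.

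The loop thus ends within its budget, and the call succeeds. ∎
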